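# Effects of stiffness and sensor capacity on the limit of feedback cooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional underdamped Brownian particle that is measured at prescribed times and driven by a position-dependent feedback force. Mutual information bounds its violation of the fluctuation-dissipation theorem (FDT) and its effective temperature, but these bounds become empty as the measurement error vanishes. We prove that, if the curvature of the potential is at most $m\omega^2$, the information per measurement can be replaced by an explicit number $I_*\le\ln(7\omega\Delta)$. Here $\Delta$ is the mean measurement interval, and $\omega$ is taken to be at least 32 times the sum of the measurement and relaxation rates. The result holds for every sensor and for nonlinear forces. For periodic error-free measurements at fixed $\Delta$, the value $I_*=\ln\omega\Delta-\frac12\ln\ln\omega\Delta+O(1)$ is optimal up to an additive constant as $\omega\to\infty$. When the curvature is unrestricted, we find the exact cooling limit for every periodically read, memoryless velocity sensor whose response is continuous almost everywhere. It is $T/(1+t_rC/\Delta)$, where $T$ is the bath temperature, $t_r$ the relaxation time, and $C$ the Shannon capacity of the sensor.

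## I. Introduction

Maxwell's demon uses measurements to lower the entropy of a system. How far it can do so is limited by the second law under feedback control [1,2],

$$\beta\langle W_{\rm diss}\rangle\ge-\langle I\rangle, \tag{1}$$

where $W_{\rm diss}$ is the dissipated work, $\langle I\rangle$ is the acquired information, and $\beta=1/k_{\rm B}T$ is the inverse temperature of the bath.

Ito and Sano [3] applied Eq. (1) to cold damping. Using the Harada-Sasa equality [4], they bounded the FDT violation of a Langevin particle by the mutual information. In a steady state their result is

$$T_{\rm eff}/T\ge1-t_r\dot I, \tag{2}$$

where $t_r$ is the velocity relaxation time and $\dot I$ is the information rate. It has since been sharpened to

$$T_{\rm eff}/T\ge(1+t_r\dot I)^{-1}. \tag{3}$$

For linear systems under continuous Gaussian measurement, Eq. (3) follows from Refs. [5–7], and it is approached by a Kalman filter with large gain [6–8]. Dechant *et al.* [9] proved it for nonlinear bipartite Markov systems in a steady state, with $\dot I$ the information flow. Related bounds hold for general control problems [10,11]. Several information measures for sampled feedback are compared in Ref. [12].

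Equation (3) leaves two questions open. The first concerns accurate measurements. Their mutual information diverges as the error vanishes, and the bound then allows zero temperature even if the particle is rarely observed. The stiffness of the trap is a natural candidate for the missing resource. Control of the stiffness raises the efficiency of overdamped harmonic information machines [13]. Odajima *et al.* [14] recently showed that bounded stiffness gives a floor for the instantaneous temperature in a harmonic trap, without feedback or with ideal cold damping of bounded gain, and they announce an extension to anharmonic traps. Their theorem does not cover arbitrary forces conditioned on a measurement record.

The second question concerns a given imperfect sensor, such as the binary detector of Ref. [3]. Equation (3) does not say how closely it can be approached with that sensor at a finite sampling rate.

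We address both questions in the one-dimensional setting of Ref. [3]. We prove that bounded stiffness limits the usable information per measurement to a logarithm of the stiffness, whatever the sensor. We then construct two cooling protocols. The first shows that, for periodic error-free measurements and large stiffness, this limit is sharp up to an additive constant. The second shows that, with unrestricted stiffness, a periodically read velocity sensor with almost everywhere continuous response approaches equality in Eq. (3) at its full Shannon capacity.

## II. System and feedback protocol

The particle obeys

$$m\ddot x+\gamma\dot x=F(x,t;y)+\xi(t), \tag{4}$$

where $\xi$ is white Gaussian noise of intensity $2\gamma k_{\rm B}T$. We write $v=\dot x$, $\Gamma=(x,v)$, and $t_r=m/\gamma$.

Measurements take place at prescribed times $0=t_1<\dots<t_n<t_{n+1}=\tau$, with $n$ outcomes in all and mean interval $\Delta=\tau/n$. Given $\Gamma(t_i)$, the outcome $y_i$ is drawn from a distribution $g_i(\cdot|\Gamma(t_i))$, independently of the past. The error-free case $y_i=\Gamma(t_i)$ is allowed.

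For $t_i\le t<t_{i+1}$, the force may depend measurably on the whole record $y^i=(y_1,\dots,y_i)$. For each record, we assume that $F$ is Lipschitz in $x$, uniformly on this interval, and that $F(0,t;y)$ is bounded. We also assume that $\langle|\Gamma(t)|^2\rangle$ is bounded on bounded time intervals and that the initial entropy is finite.

Let $h$ denote differential entropy and let $S(t)=h(\Gamma(t))$. The information gained in the $i$th measurement is

$$I_i=I(\Gamma(t_i);y_i\,|\,y^{i-1}). \tag{5}$$

It is at most the unconditional information $I(\Gamma(t_i);y_i)$ used in Ref. [3].

A unit impulse changes $v$ by $1/m$. With the symmetric convention of Ref. [3], the equal-time response is therefore $R(t;t)=1/2m$. The integrated FDT violation is

$$\Omega_\tau=\beta\gamma\int_0^\tau\Big[\langle v^2\rangle-\frac2\beta R(t;t)\Big]dt=\frac{\tau}{t_r}\Big(\frac{T_\tau}{T}-1\Big),\qquad k_{\rm B}T_\tau=\frac m\tau\int_0^\tau\langle v^2\rangle dt. \tag{6}$$

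For periodic measurements continued indefinitely, we define $T_{\rm eff}=\limsup_{\tau\to\infty}T_\tau$ and $\bar I=\limsup_{n\to\infty}n^{-1}\sum_{i\le n}I_i$.

## III. Main result

Suppose that the curvature of the potential is bounded above, for every record:

$$-\partial_xF\le m\omega^2,\qquad \omega\ge32\Big(\frac1\Delta+\frac1{t_r}\Big). \tag{7}$$

The second condition can always be met by increasing $\omega$. The bounds below do not depend on the size of the force or on how negative the curvature is. Define $I_*$ by

$$\Big(I_*+\frac\Delta{t_r}\Big)e^{2I_*}=(7\omega\Delta)^2. \tag{8}$$

Then $3/2\le I_*\le\ln(7\omega\Delta)$.

**First result.** *For every sensor and every protocol satisfying Eq. (7),*

$$\Omega_\tau\ge-\frac{\Sigma}{1+t_r\Sigma/\tau},\qquad \Sigma=\min\Big\{S(\tau)-S(0)+\sum_{i=1}^nI_i,\ \ nI_*\Big\}, \tag{9}$$

*and the denominator is positive. For periodic measurements,*

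$$\frac{T_{\rm eff}}T\ge\Big[1+\frac{t_r}\Delta\min\{\bar I,I_*\}\Big]^{-1}. \tag{10}$$

*Without Eq. (7), both inequalities hold with the first entry of the minimum.*

Since $-\Sigma/(1+t_r\Sigma/\tau)\ge-\Sigma$, Eq. (9) implies the bound of Ito and Sano, $\Omega_\tau\ge S(0)-S(\tau)-\sum_iI(\Gamma(t_i);y_i)$. (Reference [3] prints the entropy change with the opposite sign, which does not matter in a steady state.)

The first entry of the minimum is a finite-time form of the known Eq. (3). The second entry is new, and it improves Eq. (3) whenever $\bar I>I_*$. For example, if $\Delta\le t_r$ and $\omega\Delta=100$, no sensor is worth more than 5.7 nats per measurement. For $\omega\Delta=10^6$ the limit is 14.5 nats.

**Second result.** *Let $\Gamma$ be measured without error with period $\Delta$, and let $\omega\to\infty$ with the other parameters fixed. The infimum over protocols with $|\partial_xF|\le m\omega^2$ is*

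$$\inf\frac{T_{\rm eff}}T=\Big[1+\frac{t_r}\Delta\Big(\ln\omega\Delta-\frac12\ln\ln\omega\Delta+O(1)\Big)\Big]^{-1}. \tag{11}$$

*The $O(1)$ term may depend on $\Delta/t_r$.*

The expression in parentheses equals $I_*+O(1)$. Thus $I_*$ can be improved by at most an additive constant in this limit.

For the last result, consider a fixed velocity sensor $g_i(\cdot|\Gamma)=g(\cdot|v)$. Assume that $v\mapsto g(\cdot|v)$ is continuous in total variation at almost every $v$. Its capacity $C\in[0,\infty]$ is the supremum of $I(v;y)$ over distributions of $v$ concentrated on the continuity points.

**Third result.** *If such a sensor is read with period $\Delta$ and the stiffness is unrestricted, then*

$$\inf T_{\rm eff}=\frac{T}{1+t_rC/\Delta}. \tag{12}$$

The next section proves the lower bounds. The protocols that match them are given in Sec. V.

## IV. Proof

From now on $m=\gamma=k_{\rm B}T=1$, so that

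$$dx=v\,dt,\qquad dv=(F-v)\,dt+\sqrt2\,dW,$$

with $W$ a Wiener process. For a scalar variable, let $\mathcal N=e^{2h}/2\pi e$ be the entropy power. It is zero when $h=-\infty$, in particular when there is no density. Define the phase-space area $A=e^S/2\pi e$, so that $A^2=\mathcal N(x)\mathcal N(v|x)$.

We use three standard facts [15].

1. Conditioning does not increase entropy, and a Gaussian maximizes entropy at fixed covariance.
2. If $Z$ is Gaussian and independent of $(x,v)$, then $\mathcal N(v+Z|x)\ge\mathcal N(v|x)+\operatorname{Var}Z$. This is the conditional entropy power inequality. Its use for limits on control is familiar from Ref. [10].
3. Entropy is upper semicontinuous under mean-square convergence. This follows from the lower semicontinuity of relative entropy with respect to a Gaussian.

*Growth of the entropy.* Consider a fixed force on an interval without measurements. Replace the noise by independent Gaussian velocity kicks of variance $2\delta$, separated by time $\delta$ and built from the increments of $W$. By Gronwall's inequality, the kicked process converges to the original one in mean square as $\delta\to0$, uniformly in time.

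Between kicks the flow has divergence $-1$, so $e^tA(t)$ is constant. Across a kick, fact 2 gives

$$A_+^2\ge A_-^2+2\delta\,\mathcal N(x). \tag{13}$$

Let $\vartheta=\min_{\alpha,\alpha'}\langle(v-\alpha-\alpha'x)^2\rangle$. Since $\mathcal N(v|x)\le\vartheta$, each kick raises $S$ by at least $\frac12\ln(1+2\delta/\vartheta)$. The quantity $\vartheta$ is upper semicontinuous in the first two moments. Summing over kicks and using Fatou's lemma and fact 3, we obtain for the original process

$$S(t')-S(t)\ge\int_t^{t'}\Big(\frac1\vartheta-1\Big)ds, \tag{14}$$

whenever $S(t)$ is finite.

*The information bound.* We may assume that all $I_i$ are finite. Given $y^i$, the force on $[t_i,t_{i+1})$ is fixed and the future noise is independent of the state. Apply Eq. (14) to each record. Using $\vartheta\le\langle v^2|y^i\rangle$ and Jensen's inequality, we find

$$h(\Gamma(t_{i+1})|y^i)-h(\Gamma(t_i)|y^i)\ge\int_{t_i}^{t_{i+1}}\Big(\frac1{\langle v^2\rangle}-1\Big)dt.$$

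We have $h(\Gamma(t_i)|y^i)=h(\Gamma(t_i)|y^{i-1})-I_i$ and $h(\Gamma(\tau)|y^n)\le S(\tau)$. Summing over $i$ and applying Jensen's inequality in time gives

$$S(\tau)-S(0)+\sum_iI_i\ge\tau\Big(\frac T{T_\tau}-1\Big). \tag{15}$$

By Eq. (6), this is Eq. (9) with the first entry.

Now suppose $T_{\rm eff}<\infty$. Then $\int_0^\tau\langle v^2\rangle dt=O(\tau)$. Hence $\langle x(\tau)^2\rangle=O(\tau^2)$, and $\langle v(\tau)^2\rangle$ is bounded along some sequence $\tau\to\infty$. Along this sequence $S(\tau)\le\ln\tau+O(1)$, so Eq. (15) gives Eq. (10) with the first entry.

*Entropy after an error-free measurement.* Let the particle start from a point at $t=0$, under a fixed force with $\partial_xF\ge-\omega^2$. We claim that

$$A(t)\ge\frac{te^{-t}}{2\omega}\qquad(t\ge\pi/\omega). \tag{16}$$

The reason is that the position cannot be sharply defined at two times a quarter period apart, while by Eq. (13) uncertainty in the position makes the area grow.

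We work with the kicked process. Take two trajectories that have the same position at time $s$, differ in velocity by $\nu>0$, and receive the same later kicks. Write their separation at time $s+r$ as $\nu e^{-r/2}z(r)$. Then $\ddot z+\omega^2z=f(r)z$, where $f$ is $\omega^2+\frac14$ plus a difference quotient of $F$. In particular, $f$ is bounded and nonnegative. We have

$$z(r)=\frac{\sin\omega r}\omega+\int_0^r\frac{\sin\omega(r-r')}\omega f(r')z(r')\,dr'.$$

For $r\le\pi/\omega$, every term of the iterated series is nonnegative. Therefore $x(s+r)$ is a Lipschitz, nondecreasing function of $v(s)$ with slope at least

$$G(r)=e^{-r/2}\,\frac{\sin\omega r}{\omega}\qquad(0\le r\le\pi/\omega). \tag{17}$$

Put $t_q=\pi/2\omega$ and choose $\delta$ so that $t_q/\delta$ is an integer. At kick times, all quantities are evaluated after the kick. Define

$$\tilde A(t)=e^tA(t),\qquad w(t)=e^{2t}\mathcal N(x(t)),\qquad \alpha_j=\frac{\omega}{2t_q}\tilde A(2jt_q).$$

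The function $\tilde A$ is nondecreasing, and each kick adds at least $2\delta w$ to $\tilde A^2$.

We first bound $\alpha_1$. For $t\le2t_q$, regard $x(t)$ as a function of the standard Gaussian variables that generate the kicks. Its slope in the $j$th variable is at least $\sqrt{2\delta}\,G(t-j\delta)$. Along the unit vector proportional to these lower bounds, its slope is at least their Euclidean norm. Conditioning on the orthogonal Gaussian components gives

$$\mathcal N(x(t))\ge2\delta\sum_{0<j\delta<t}G(t-j\delta)^2.$$

We sum Eq. (13) over the kicks and use $e^{2t}G(r)^2\ge\omega^{-2}\sin^2\omega r$ for $r\le t$. The result is

$$\liminf_{\delta\to0}\tilde A(2t_q)^2\ge\frac4{\omega^4}\int_0^\pi(\pi-r)\sin^2r\,dr=\frac{\pi^2}{\omega^4}.$$

Thus $\liminf\alpha_1\ge1$.

Next, condition on $x(s)$ and on the kicks after $s$. Equation (17) gives $\mathcal N(x(s+t_q))\ge G(t_q)^2\mathcal N(v(s)|x(s))$, or

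$$\mathcal N(x(s))\,\mathcal N(x(s+t_q))\ge e^{-t_q}A(s)^2/\omega^2. \tag{18}$$

It follows that $w(s)w(s+t_q)\ge\tilde A(s)^2/\omega^2$, and hence $w(s)+w(s+t_q)\ge2\tilde A(s)/\omega$. Pair each kick in $(2jt_q,(2j+1)t_q]$ with the kick a time $t_q$ later. Summing over the pairs yields

$$\alpha_{j+1}^2\ge\alpha_j^2+2\alpha_j. \tag{19}$$

Since $\sqrt{\alpha^2+2\alpha}\ge\alpha+\frac12$ for $\alpha\ge\frac14$, we get $\liminf\alpha_j\ge(j+1)/2$. For $2jt_q\le t<2(j+1)t_q$ with $j\ge1$, this gives

$$\liminf_{\delta\to0}\tilde A(t)\ge\frac{(j+1)t_q}\omega\ge\frac t{2\omega}.$$

Fact 3 now proves Eq. (16). Because $\omega$ may be increased, it also follows that $A(t)>0$ for every $t>0$.

*Kinetic energy between two measurements.* Under the same assumptions, we claim that for all $D>0$ and $\lambda\ge2\pi/\omega$,

$$\int_0^D\langle v^2\rangle dt\ge2\lambda D-\lambda^2\Big[D+\max\big\{1,\ln(7\omega\sqrt{\lambda D})\big\}\Big]. \tag{20}$$

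Put $s=\lambda/2$. If $D\le s$, the right side is negative, so assume $D>s$.

Let $\sigma^2=\operatorname{Var}x$ and $Q=\int_0^D\dot\sigma^2dt$. Since $\sigma\dot\sigma=\operatorname{Cov}(x,v)$ and $\sigma(0)=0$,

$$\langle v^2\rangle\ge\operatorname{Var}v=\vartheta+\dot\sigma^2,\qquad A\le\sigma\sqrt\vartheta\le\sqrt{DQ\vartheta}. \tag{21}$$

For $t>0$, both $\sigma$ and $\vartheta$ are positive and continuous, because $A>0$.

If $\vartheta>2\lambda$ throughout $[s,D]$, the integral in Eq. (20) is at least $2\lambda D-\lambda^2$, which suffices. Otherwise, let $t'$ be the last time in $[s,D]$ at which $\vartheta\le2\lambda$. Equations (14), (16), and (21) give

$$\begin{aligned}\int_s^{t'}\frac{dt}\vartheta&\le t'-s+\ln\frac{A(t')}{A(s)}\\&\le D+\ln(4\omega\sqrt{\lambda D})+\frac12\ln\frac{2Q}{\lambda^2}\\&\le D+\ln(4\omega\sqrt{\lambda D})-\frac12+\frac Q{\lambda^2}.\end{aligned}$$

Use $\vartheta\ge2\lambda-\lambda^2/\vartheta$ on $[s,t']$ and $\vartheta>2\lambda$ after $t'$. Then

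$$\int_0^D\langle v^2\rangle dt\ge Q+2\lambda(D-s)-\lambda^2\int_s^{t'}\frac{dt}\vartheta\ge2\lambda D-\lambda^2\big[D+\ln(4\sqrt e\,\omega\sqrt{\lambda D})\big].$$

Since $4\sqrt e<7$, Eq. (20) follows.

*The stiffness bound.* Set $Y=\Delta+I_*$ and $\lambda=\Delta/Y$. Equations (7) and (8) give $Ye^{2I_*}\ge224^2(1+\Delta)^2$, so $I_*\ge3/2$. Then $Y\ge1$, which gives $I_*\le\ln(7\omega\Delta)$.

We check that $\lambda\omega\ge2\pi$. Otherwise $Y>\omega\Delta/2\pi>5(1+\Delta)$, so $I_*>5$ and $Y<5I_*/4$. This would imply $e^{2I_*}=49(\lambda\omega)^2Y<2500I_*$, which is false for $I_*>5$.

By Eq. (8), $\ln(7\omega\sqrt{\lambda D})=I_*+\frac12\ln(D/\Delta)$. As $I_*\ge3/2$, the maximum in Eq. (20) is at most $I_*+\frac12(D/\Delta-1)$.

Now condition on both $\Gamma(t_i)$ and $y^i$, and apply Eq. (20) with $D=t_{i+1}-t_i$. Averaging and summing over $i$, we obtain

$$\int_0^\tau\langle v^2\rangle dt\ge2\lambda\tau-\lambda^2(\tau+nI_*)=\lambda\tau. \tag{22}$$

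This proves Eqs. (9) and (10) with the second entry, and completes the first result. It also gives the lower bound in Eq. (11).

For the lower bound in Eq. (12), note that $v(t_i)$ has a density. This holds by assumption for $i=1$, and for $i>1$ because $A>0$ after any start from a point. Hence $v(t_i)$ is almost surely a continuity point of $g$, and $I_i\le I(v(t_i);y_i)\le C$. Equation (10) then applies with $\bar I\le C$.

## V. Models for cold damping

A particle in a container that expands at rate $K$ feels an extra friction $K$ without extra noise, so its temperature tends to $T/(1+K)$. Both protocols below keep up such an expansion, using the measurements to restart it from a small container. They combine Szilard's partitions [16] with the compensating forces known from shortcuts to adiabaticity and to equilibrium [17–19].

Let $x=X(q,t)$ be a moving coordinate with $X'>0$. Primes and dots on $X$ denote partial derivatives in $q$ and $t$. Choose a potential $V(q)\ge0$ and a factor $\Lambda(t)\ge1$, and apply the force

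$$F=\ddot X+\dot X-\frac{V'(q)}{\Lambda^2X'}. \tag{23}$$

In both models $X$ and $V'$ are affine in $q$ for large $|q|$, and the force satisfies the assumptions of Sec. II. Define

$$u=\Lambda(v-\dot X),\qquad k=\partial_t\ln(X'/\Lambda),\qquad H=\tfrac12u^2+V(q).$$

Itô's formula gives

$$\dot q=\frac u{\Lambda X'},\qquad du=-\Big[(1+k)u+\frac{V'}{\Lambda X'}\Big]dt+\sqrt2\,\Lambda\,dW,$$

and therefore

$$dH=[\Lambda^2-(1+k)u^2]\,dt+\sqrt2\,\Lambda u\,dW. \tag{24}$$

We need two consequences of Eq. (24) on a bounded time interval. Suppose $k\ge-\frac12-r(t)$ for a deterministic function $r\ge0$. Put $\rho=\exp(2\int r\,dt)$ and $L=\int\Lambda^2dt$, with integrals over the whole interval.

The process $M=H\exp(-2\int^tr)$ has drift at most $[\Lambda^2-(1+k+r)u^2]\exp(-2\int^tr)$. By localization and Fatou's lemma, for stopping times $\zeta_1\le\zeta_2$,

$$\Big\langle H(\zeta_2)+\int_{\zeta_1}^{\zeta_2}(1+k+r)u^2dt\ \Big|\ \text{history up to }\zeta_1\Big\rangle\le\rho\,[H(\zeta_1)+L]. \tag{25}$$

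Next, fix $B>0$. Let $E$ be the event that $H\ge B$ at some time in the interval. Let $\zeta$ be the first such time, or the end of the interval if $E$ does not occur. Write $H_0$ for the initial value of $H$.

The drift of $M^2$ is at most $6\Lambda^2H$. By Eq. (25), the mean of $H(\zeta)^2$ given the initial state is therefore at most $\rho^2[H_0^2+6\rho L(H_0+L)]$. Use $H(\zeta)1_E\le H(\zeta)^2/B$ when $H_0<B$, and $H(\zeta)=H_0$ otherwise. This gives

$$B\,P(E)\le\langle H(\zeta)1_E\rangle\le\rho^2\Big\langle\min\Big\{H_0,\frac{H_0^2}B\Big\}\Big\rangle+\frac{6\rho^3L(\langle H_0\rangle+L)}B. \tag{26}$$

By *partitions* of spacing $d$, relative width $\eta$, and height $B$, we mean smooth bumps in $V$ centered on a grid of spacing $d$. Each bump is a rescaled copy of a fixed profile, has width $\eta d$, and equals its maximum $B$ on its middle third, called its top. The intervals between consecutive tops are *cells*. The particle cannot leave its cell while $H<B$.

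Averaged over shifts of the grid, the probability that the particle lies under a newly inserted bump is at most $\eta$. We always choose a shift for which this bound holds.

### Case 1: error-free measurements and bounded stiffness

We prove the upper bound in Eq. (11). Constants in $O(\cdot)$ may depend on $\Delta$. Define $K$, $\theta$, and $a(t)$ by

$$e^{K\Delta}\sqrt{1+K}=\frac\omega2,\qquad\theta=\frac1{1+K},\qquad a(t)=\frac2\omega e^{Kt}.$$

Then $a(\Delta)=\sqrt\theta$, and comparison with Eq. (8) gives $K\Delta=I_*+O(1)$. It suffices to achieve, in each cycle after a transient,

$$\int_0^\Delta\langle v^2\rangle dt\le\theta\Delta+O(\theta^2), \tag{27}$$

because this implies $T/T_{\rm eff}\ge1+K-O(1)$.

We take $\Lambda=1$ and first suppose that the cycle starts at $x=v=0$. Define $t_0$ by $e^{Kt_0}=\theta^{-7}$. Then $t_0\to0$, and $a(t_0)$ is exponentially small in $K$.

*Harmonic stage.* For $t\le t_0$, use $X=aq$ and $V=q^2/2$. Here $\partial_xF=K^2+K-a^{-2}$, whose modulus is below $\omega^2$ for large $\omega$.

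The equations for $(q,u)$ are linear, and $\theta$ times the identity matrix solves their covariance equation. The actual covariance starts at zero and so remains below this solution. Thus $(q,u)$ is a centered Gaussian with variances at most $\theta$. Since $v=u+Kaq$, this stage contributes at most $\theta t_0+O(\theta^2)$ to Eq. (27).

*Partitioned stage.* At $t_0$, replace $V$ by $\frac12(|q|-2)_+^2$ plus partitions in $[-\frac32,\frac32]$ with

$$d=\theta,\qquad\eta=\theta^4,\qquad B=\theta^{-2}.$$

Here $(\cdot)_+$ denotes the positive part.

Choose a smooth nondecreasing staircase $s(q)$ that is constant on each cell and on the two outermost flanks, and equals $q$ for $|q|\ge2$. It can be chosen with $|s-q|\le\theta$ and $s'=O(\theta^{-4})$. By construction $V's''=0$.

Let $c(t)$ be linear in $t$, with $c(t_0)=a(t_0)$ and $c(\Delta)=2\sqrt\theta$. Set

$$X=a(t)\,[q-s(q)]+c(t)\,s(q). \tag{28}$$

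Each cell now expands exponentially, while the cells move apart at constant speed. This costs less kinetic energy than an exponential expansion of the whole distribution.

The function $b=c-a$ is concave, with $b(t_0)=0$, $b(\Delta)=\sqrt\theta$, and $0\le b\le2\sqrt\theta$. Hence $X'=a+bs'\ge a(t_0)=2\theta^{-7}/\omega$. We also have $\dot c=O(\sqrt\theta)$, $\ddot X'+\dot X'=O(\theta^{-6})$, and $V''=O(\theta^{-12})$. Since $V'X''=0$,

$$\partial_xF=\frac{\ddot X'+\dot X'}{X'}-\frac{V''}{X'^2}=O(\omega\theta)+O(\omega^2\theta^2).$$

The stiffness constraint therefore holds for large $\omega$.

In a cell, $k=K$. Elsewhere, $k$ is a weighted mean of $K$ and $\dot b/b$. We may thus take $r=(-\dot b/b)_+$, which gives $\rho\le4$.

At $t_0$ the variable $u$ jumps by $(Ka-\dot c)s$. The Gaussian bounds above, together with $\eta B=\theta^2$ and $\eta B^2=1$, give $\langle H_0\rangle=O(\theta)$ and $\langle H_0^2\rangle=O(1)$.

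Enlarge $E$ to include the exponentially unlikely event $|q(t_0)|>1$, and put $\zeta=t_0$ on that event. Equation (26) yields

$$\langle(1+H(\zeta))1_E\rangle=O(\theta^2).$$

Since $\dot X=Ka(q-s)+\dot cs$, we have $v^2=O(1+H)$ everywhere. By Eq. (25), the time after $\zeta$ contributes $O(\theta^2)$ to Eq. (27).

Before $\zeta$, the particle stays in one cell. There $s$ keeps its initial value, which satisfies $\langle s^2\rangle=O(\theta)$. The variable $z=q-s$ obeys $|z|\le\theta$ and $u=a\dot z$. We bound the three terms of $v^2=u^2+\dot X^2+2u\dot X$ separately.

Equation (24) with $k=K$ gives

$$\Big\langle\int_{t_0}^\zeta u^2dt\Big\rangle\le\theta(\Delta-t_0+\langle H_0\rangle)=\theta(\Delta-t_0)+O(\theta^2).$$

Since $\int a^2dt\le\theta/2K$,

$$\Big\langle\int_{t_0}^\zeta\dot X^2dt\Big\rangle\le K\theta^3+2\Delta\dot c^2\langle s^2\rangle=O(\theta^2).$$

Finally, integration by parts and the monotonicity of $a$ give

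$$\Big|\int_{t_0}^\zeta u\dot X\,dt\Big|=\Big|\int Ka^2\,d\Big(\frac{z^2}2\Big)+\dot cs\int a\,dz\Big|\le K\theta^3+2\dot c\,|s|\,\theta^{3/2},$$

whose mean is $O(\theta^2)$. This proves Eq. (27) for a start at rest at the origin.

For a measured initial state $(x_0,v_0)$, add $x_0+v_0\theta^3(1-e^{-t/\theta^3})$ to $X$. This changes neither the stiffness nor the motion of $(q,u)$, and it adds $v_0e^{-t/\theta^3}$ to $v$. The remaining part of $v(\Delta)$ has mean square $O(1)$, so $\langle v_0^2\rangle=O(1)$ after a transient.

In the norm $(\int_0^\Delta\langle\cdot^2\rangle dt)^{1/2}$, the added velocity is $O(\theta^{3/2})$ and the rest is $O(\theta^{1/2})$. Equation (27) is therefore preserved, and the second result follows.

### Case 2: a noisy velocity sensor and unrestricted stiffness

We prove the upper bound in Eq. (12). If $C=0$, take $F=0$. Otherwise fix $K>0$ and a rate $R_0$ with $K\Delta<R_0<C$.

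The capacity can be approached with finitely many continuity points as inputs and a finite partition of the outputs [20]. Shannon's coding theorem [15,20] then provides, for every large $N$, at least $e^{NR_0}$ codewords of length $N$ over these inputs. Their maximal decoding error probability $\delta_N$ tends to zero.

Channel codes are standard in control over noisy links [21], where a separate encoder observes the state. No such encoder is available here, so we let the force play its part. Each cell is assigned a codeword, and at each measurement the cell is moved briefly with the velocity given by the next letter.

*One block.* Group the measurements into blocks of duration $D=N\Delta$, with measurements at the times $s_i=(i-\frac12)\Delta$ within a block. The first block starts at $\Delta/2$, and $F=0$ before that.

At the start of each block, set $V$ equal to $\frac12(|q|-1)_+^2$ plus partitions in $[-1,1]$ with

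$$d=\frac{e^{-KD}}{8D},\qquad\eta=D^{-2},\qquad B=D^2.$$

For large $N$ there are fewer cells than codewords, so we assign a different codeword to each cell. Let $c_i(q)$ be smooth, supported in $[-1,1]$, and equal on each cell to the $i$th letter of its codeword. Let $q_*\in[-1,1]$ be the center of the cell decoded in the previous block, or zero if there is none.

Take a large number $\Lambda_0$ and a small length $\ell$, and put $\epsilon=\ell^{3/2}$. Choose the following smooth functions.

- $\kappa(q)$ is even, takes values in $[-\frac12,K]$, equals $K$ for $|q|\le\frac14$, and equals $-\frac12$ for $|q|\ge\frac13$.
- $\mu(t)$ satisfies $\mu(D)=0$ and $-1\le\dot\mu\le0$, with $\dot\mu=-1$ on $[\epsilon,D-\epsilon]$ and $\dot\mu(0)=\dot\mu(D)=0$.
- $\Lambda(t)\ge1$ equals one except within $\epsilon$ of the times $s_i$ and $D$. It satisfies $\Lambda(s_i)=\Lambda_0$ and $\Lambda(D)=D$, with $\dot\Lambda=0$ at these times. Its pulses are fixed profiles rescaled to width $\epsilon$.
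- $\chi$ is supported in $[-1,1]$ and has $\chi'(0)=1$.

Define

$$\begin{aligned}\phi(q,t)&=Dq_*\frac{\mu(t)}{\mu(0)}+\int_0^qe^{-\mu(t)\kappa(q')}dq',\\X(q,t)&=\Lambda(t)\Big[\ell\,\phi(q,t)+\frac\epsilon{\Lambda_0}\sum_{i=1}^N\chi\Big(\frac{t-s_i}\epsilon\Big)c_i(q)\Big].\end{aligned} \tag{29}$$

*Choice of parameters.* Fix $N$ and $\Lambda_0$, and let $\ell\to0$. The estimates in this step are uniform in $q_*$ and in the shift of the grid.

The second term of $X$ changes $X'$ by a relative amount $O(\epsilon/\ell)$, so $X'>0$. It changes $k$ by $O(1/\ell)$ during a total time $O(\epsilon)$. Since $\partial_t\ln\phi'=-\dot\mu\kappa$, we can choose $r$ so that

$$k\ge\kappa(q)-r(t),\qquad\int_0^Dr\,dt=O(\epsilon/\ell)=O(\sqrt\ell). \tag{30}$$

Also $L=D+O(\epsilon)$. The ratio $|\dot X|/(1+|q|)$ is $O(\ell/\epsilon)$ during the pulses and $O(\ell)$ otherwise. The time integral of its square is thus $O(\ell^2/\epsilon)=O(\sqrt\ell)$.

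At a measurement time,

$$v(s_i)=c_i(q)+u/\Lambda_0+\Lambda_0\ell\,\dot\phi. \tag{31}$$

When $H<B$, we have $|u|<\sqrt{2B}$. By taking first $\Lambda_0$ large and then $\ell$ small, we can therefore ensure all of the following.

(i) $\rho\le1+1/N$ and $L\le D+1$.

(ii) $\int_0^D\sup_q[\dot X^2/(1+q^2)]\,dt\le1/D$.

(iii) If the particle is in a cell and $H<B$, then $g(\cdot|v(s_i))$ and $g(\cdot|c_i(q))$ differ by at most $N^{-2}$ in total variation.

From here on, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$.

*Passing to the next block.* At both ends of a block $\dot X=0$. Continuity of $x$ and $v$ gives

$$u_{\rm new}=\frac{u_{\rm old}}D,\qquad\psi(q_{\rm new})=D(q_{\rm old}-q_*),\qquad\psi(q)=\int_0^qe^{-\mu(0)\kappa(q')}dq'.$$

The function $\psi$ is odd. Its slope is at least $e^{-KD}$ everywhere, and at least $D^2$ for $|q|\ge\frac13$ when $N$ is large. Hence

$$|q_{\rm new}|\le De^{KD}|q_{\rm old}-q_*|,\qquad|q_{\rm new}|\le\frac12+\frac{(|q_{\rm old}|-1)_+}D. \tag{32}$$

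The new partitions add at most $\eta B=1$ to the mean energy. Equations (25) and (32) then give

$$\langle H_0^{\rm new}\rangle\le1+\frac{\langle H^{\rm old}(D)\rangle}{D^2}\le1+\frac{2(\langle H_0^{\rm old}\rangle+D+1)}{D^2}.$$

This estimate does not require correct decoding, so decoding errors do not accumulate.

After finitely many blocks, $\langle H_0\rangle\le2$, and $\langle H(t)\rangle=O(D)$ throughout each block. Equation (26) gives

$$\langle H(\zeta)1_E\rangle=O(1),\qquad P(E)=O(D^{-2}). \tag{33}$$

By Eq. (32) and Markov's inequality, $P(|q_{\rm new}|>\frac34)=O(1/D)$. With probability $1-o(1)$, the particle therefore starts the block in a cell and stays there.

*Decoding.* Given the initial cell, couple the outcomes one at a time, by maximal coupling, to independent sensor outputs whose inputs are exactly the letters of its codeword. By (iii), the probability of a disagreement before $\zeta$ is at most $1/N$. The ideal outputs are decoded wrongly with probability at most $\delta_N$.

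Thus the particle ends the block in the decoded cell with probability $1-o(1)$. In that case $|q_{\rm old}-q_*|\le d$, and Eq. (32) gives $|q_{\rm new}|\le\frac18$. In every sufficiently late block, the event $J=\{|q(0)|\le\frac18\}$ therefore has probability $1-o(1)$.

*Temperature.* We split $\int_0^Du^2dt$ into three parts and apply Eqs. (25) and (30) to each. On $J$ and before $\zeta$, the particle remains in $|q|\le\frac14$, where $1+k+r\ge1+K$. Hence

$$\Big\langle1_J\int_0^\zeta u^2dt\Big\rangle\le\frac{\rho(2+L)}{1+K}=\frac D{1+K}+O(1).$$

For the other two parts we use $1+k+r\ge\frac12$:

$$\Big\langle\int_\zeta^Du^2dt\Big\rangle\le2\rho\big[\langle H(\zeta)1_E\rangle+LP(E)\big]=O(1),$$

$$\Big\langle1_{J^c}\int_0^Du^2dt\Big\rangle\le2\rho\big[2+LP(J^c)\big]=o(D).$$

By (ii) and $\langle q^2\rangle=O(D)$, we have $\int_0^D\langle\dot X^2\rangle dt=O(1)$. Since $|v|\le|u|+|\dot X|$, it follows that

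$$\frac{T_{\rm eff}}T\le\frac1{1+K}+o(1).$$

Letting $N\to\infty$ and then $K\to C/\Delta$ proves the third result.

## VI. Discussion

We have shown that a bound on the curvature limits the information that sampled feedback can turn into cooling. At a fixed measurement interval, the lowest time-averaged temperature falls only as $1/\ln\omega$, even with error-free measurements and nonlinear forces. Without a bound on the curvature, the limit for a velocity sensor of the kind considered here depends on the sensor only through its capacity.

The third result settles the cooling limit for both sensors studied by Ito and Sano, when the stiffness is unrestricted. For the binary sensor with error rate $p$,

$$C=\ln2+p\ln p+(1-p)\ln(1-p),$$

and the infimum of the long-time FDT violation per measurement is $-C/(1+t_rC/\Delta)$. For $p=0$ and $\Delta\gg t_r$ this approaches $-\ln2$, compared with the limit $-1/\pi$ estimated in Ref. [3] for a constant feedback force.

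For the sensor with additive Gaussian error, $C=\infty$, because short pulses can give the velocity an arbitrarily large range. Measurement error alone then imposes no positive lowest temperature. Equation (10) restores one as soon as the stiffness is bounded.

Our results are restricted to one dimension, a white-noise bath, and prescribed measurement times. The protocols of Sec. V use large and rapidly varying forces, and we have not counted the cost of producing them. The constants 7 and 32 are not optimized. We have also not found the exact limit when a noisy sensor and a finite stiffness are imposed together. There Eq. (10) is a lower bound, and the crossover between $C$ and $I_*$ remains open.
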